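# The existence of observable Back Door and Front Door partitions on Chain Event Graphs is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Keywords:** Back Door theorem; Causal identifiability; Chain Event Graph; Computational complexity; Front Door theorem; Tiling

## Abstract

Thwaites's Back Door and Front Door theorems for Chain Event Graphs (CEGs) adjust for a partition into events, and he proposed automating the search for such partitions. We determine the cost of this search when the cells must be observable and the formula must hold for all positive edge probabilities. For either door, deciding whether a partition exists is NEXP-complete. It is NEXP-hard even to distinguish problems where thirteen cells satisfy Thwaites's conditions from problems where no partition makes the formula true. This holds for CEGs of bounded width on binary variables, six of them hidden, in which the effect is known to be identifiable. Identifiability itself is decidable in polynomial space. We also construct CEGs that have thirteen-cell partitions, but where every valid partition needs a read-once decision diagram of exponential size. The lower bounds rest on a family of CEGs in which a partition exists exactly when a given subset of a grid can be tiled by lines.

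## 1. Introduction

In this paper we ask how far causal adjustment by events can be turned into a general procedure. Pearl's Back Door and Front Door theorems [13] adjust for a set of variables in a Bayesian Network (BN). Thwaites [18], building on [17,19], gave versions for the Chain Event Graph (CEG), in which one adjusts for a partition of the root-to-sink paths. A partition can succeed where every set of observed variables fails. In the Discussion of [18] he proposes automating the search for partitions that meet his conditions.

For BNs the corresponding problem is solved. The valid adjustment sets have been characterised [16], and one can be found in linear time [23]. Sets satisfying Pearl's Front Door criterion can also be found in linear time [22]. Freni, Henckel and Weichwald [6] have recently characterised all sets that make the Front Door formula true, and van der Zander, Mohammadi and Liśkiewicz [24] find such a set in linear time.

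There is reason to hope for something similar on CEGs. Their context-specific structure is written out in the graph, and the probability of an observed record is computed by a single pass through it. We show that this hope fails. Our partitions must be observable, and valid for all positive edge probabilities. For both doors we prove the following.

* The existence of a partition is NEXP-complete. Any algorithm for it needs exponential time in the worst case, even if it is allowed to guess (Theorem 2). No unproved complexity assumption is involved.
* Weakening Thwaites's conditions does not help. In our positive instances they hold with at most thirteen cells, while in our negative instances no partition makes the formula true.
* A partition can exist although none is displayed by a graph of subexponential size (Theorem 3).

The closest earlier lower bound is that of Tikka, Hyttinen and Karvanen [20], who show that non-identifiability is NP-hard for DAGs labelled with context-specific independences. They, and Chen and Darwiche [3], give sound identification procedures for such models. The difficulty found here is a different one, since the effect is identifiable in all the instances used for Theorems 2 and 3. Moreover, identifiability on CEGs lies in PSPACE (Proposition 1). So unless PSPACE = NEXP, it is strictly harder to decide whether Thwaites's sufficient conditions can be met than to decide the property for which they are sufficient. We know of no previous lower bound for the search over event partitions.

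Section 2 sets out the problem. Section 3 relates partitions to tilings, Section 4 derives the bounds, and Section 5 discusses what remains possible. The longer proofs are in Appendix A.

## 2. Definitions and notation

We follow [18], but make explicit what is observed.

**Definition 1** (*Chain Event Graph*). A CEG $\mathcal C$ is a finite directed acyclic graph, with parallel edges allowed, in which every vertex lies on a path from a root $w_0$ to a sink $w_\infty$. The non-sink vertices, called *positions*, are partitioned into *stages*, and no path meets a stage twice. The outgoing edges of the positions in a stage are matched by colours. A *parameter* gives each stage a strictly positive probability vector on its colours.

The atoms are the root-to-sink paths, and the probability $\pi$ of an atom is the product of its edge probabilities. We write $\Lambda(w)$ for the event of passing through $w$. The *size* $N$ of $\mathcal C$ is its number of edges.

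A *singular manipulation* is specified by a set $W_X$ of positions that every path meets exactly once, together with one chosen edge out of each. It gives the chosen edges probability 1, and $\Lambda_x$ is the event of using one of them. The effect event $\Lambda_y$ is specified in the same way, further downstream. Its probability after the manipulation is $\pi(\Lambda_y\parallel\Lambda_x)$. For the Front Door, all positions in $W_X$ offer the same treatments, and $\Lambda_x$ is one of the treatment events $\Lambda_x^i$.

**Definition 2** (*Causal problem*). A causal problem consists of a CEG, a singular manipulation, an effect event, and a symbol or a blank on each edge. The *record* of a path is its sequence of symbols. An event is *observable* if the record determines whether it occurs. The treatment and effect events must be observable. The effect is *identifiable* if any two parameters giving the same distribution of records give the same value of $\pi(\Lambda_y\parallel\Lambda_x)$.

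**Definition 3** (*Door partitions*). Let $\{\Lambda_z\}$ be a partition of the atoms into non-empty observable events, called *cells*. It is a *Back Door partition* if every cell meets $\Lambda_x$ and, for every parameter,

$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_z\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\,\pi(\Lambda_z).\tag{2.1}$$

It is a *Front Door partition* if every cell meeting $\Lambda_x$ meets every $\Lambda_x^i$ and, for every parameter,

$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_z\pi(\Lambda_z\mid\Lambda_x)\sum_i\pi(\Lambda_y\mid\Lambda_x^i,\Lambda_z)\,\pi(\Lambda_x^i).\tag{2.2}$$

Cells that miss $\Lambda_x$ are omitted from (2.2).

Without observability there would be no Back Door search, since $\{\Lambda(w)\}_{w\in W_X}$ always satisfies (2.1).

**Definition 4** (*Certified partitions*). A Back Door partition is *certified* if each cell satisfies conditions (3.1) and (3.2) of [18]:

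* $\pi(\Lambda_z\mid\Lambda(w))=\pi(\Lambda_z\mid\Lambda(w),\Lambda_x)$ for all $w\in W_X$;
* $\pi(\Lambda_y\mid\Lambda(w),\Lambda_x,\Lambda_z)$ does not depend on $w\in W_X$.

A Front Door partition is *certified* if each cell satisfies conditions (4.1) and (4.2) of [18]:

* $\pi(\Lambda_y\mid\Lambda(w),\Lambda_x^i,\Lambda_z)$ does not depend on $i$, for each $w\in W_X$;
* $\pi(\Lambda_z\mid\Lambda(w),\Lambda_x^i)$ does not depend on $w\in W_X$, for each $i$.

These conditions are required for every parameter, wherever the conditioning events are non-empty.

Theorems 1 and 2 of [18] state that the two pairs of conditions imply (2.1) and (2.2) respectively. In [18] the name *Front Door partition* is reserved for the certified case.

Our lower bounds use only problems of the following kind.

**Definition 5** (*Binary problem*). A causal problem is *binary* if its atoms are all the value vectors of a fixed sequence of binary variables, each stage belongs to one variable, matched edges carry the same value, and each variable is either always recorded or always hidden. Its *width* is the largest number of positions belonging to one variable.

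In particular, a binary problem has no structural zeros.

## 3. Door partitions and tilings

### 3.1. Two CEGs built from a subset of a grid

Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$, where $\mathcal Z_k=\{0,1\}^{n_k}$ and $n_k\ge1$. A *line in direction $k$* is a set obtained by fixing all coordinates but the $k$th, which ranges over the whole of $\mathcal Z_k$. A *tiling* of $B\subseteq\mathcal Z$ is a partition of $B$ into lines.

Given $B$, we define two binary problems, $\mathcal C_{\rm back}(B)$ and $\mathcal C_{\rm front}(B)$. The variables, in order, are

$$U,\quad X,\quad H_1,\dots,H_d,\quad\text{the bits of }Z=(Z_1,\dots,Z_d)\in\mathcal Z,\quad L,\quad Y.$$

The bits of $Z$ may come in any fixed order. The hidden variables are $U,H_1,\dots,H_d$. The manipulation is $Do\,X=1$ and the effect event is $Y=1$. Put

$$(H_0,A)=\begin{cases}(U,X)&\text{in }\mathcal C_{\rm back}(B),\\(X,U)&\text{in }\mathcal C_{\rm front}(B),\end{cases}\qquad S=\begin{cases}H_d&\text{if }Z\in B,\\2+L&\text{if }Z\notin B.\end{cases}$$

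The stages are as follows.

| Variable | Stages |
|---|---|
| each of $U,H_1,\dots,H_d$ | one |
| $X$ | one for each value of $U$ |
| each bit of $Z_k$ | one for each value of $(H_{k-1},H_k)$ |
| $L$ | one for $Z\in B$; one for each value of $H_0$ when $Z\notin B$ |
| $Y$ | one for each value of $(A,S)$ |

Thus $W_X$ has two positions. The observed blocks are colliders along the chain

$$H_0\to Z_1\leftarrow H_1\to Z_2\leftarrow\cdots\to Z_d\leftarrow H_d,$$

which is an iterated form of M-bias [7]. Conditioning on all of $Z$ makes $H_0$ and $H_d$ dependent, and ignoring any one block removes the dependence. A partition into events may ignore different blocks in different cells, but its cells must then fit together.

For $g\in\{0,1\}$, let $P^g$ be the law of $(H_1,\dots,H_d,Z,L)$ given $H_0=g$. Let $P^g_\psi$ be its extension in which $Y=1$ has probability $\psi_s$ when $S=s$. Let $\theta_a=(\theta_{a0},\dots,\theta_{a3})$ list the probabilities of $Y=1$ in the stages with $A=a$. In both problems, the law of the remaining variables given $H_0=g$ and $A=a$ is $P^g_{\theta_a}$.

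**Lemma 1** (*Collider chain*). *For non-empty $K\subseteq\mathcal Z$ put $m_{gh}=P^g(Z\in K\mid H_d=h)$, and consider the identity*

$$m_{00}m_{11}=m_{01}m_{10}\quad\text{for every parameter}.\tag{3.1}$$

*(i) It holds if $K=K'\times\mathcal Z_k\times K''$, where $K'\subseteq\prod_{j<k}\mathcal Z_j$ and $K''\subseteq\prod_{j>k}\mathcal Z_j$.*

*(ii) If it holds, then $K$ is a union of lines that all have the same direction.*

The proof is in Appendix A.

Call a non-empty set $K$ of values of $(Z,L)$ *balanced* if $P^0(S=s\mid K)=P^1(S=s\mid K)$ for every $s$ and every parameter. We identify $K\subseteq\mathcal Z$ with $K\times\{0,1\}$. A subset of $B$ having the form in Lemma 1(i) is balanced, because $S=H_d$ on $B$. The sets

$$E_l=\{Z\notin B,\ L=l\},\qquad l=0,1,$$

are balanced when non-empty, because $S$ is constant on each.

**Lemma 2.** *A balanced set $K$ satisfies the Back Door conditions of Definition 4 in $\mathcal C_{\rm back}(B)$, and the Front Door conditions in $\mathcal C_{\rm front}(B)$. Its term in (2.1), respectively (2.2), equals $\pi(\Lambda_y\cap K\parallel\Lambda_x)$.*

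**Proof.** Put $r_a=\sum_sP^g(S=s\mid K)\,\theta_{as}$, which does not depend on $g$. Given $H_0=g$ and $A=a$, the event $K$ has probability $P^g(K)$, and $Y=1$ has probability $r_a$ given $K$. This gives all four conditions. In $\mathcal C_{\rm back}(B)$ the term and the manipulated probability both equal $r_1\sum_u\pi(U=u)P^u(K)$. In $\mathcal C_{\rm front}(B)$ both equal $P^1(K)\sum_u\pi(U=u)\,r_u$. $\square$

### 3.2. The Tiling theorem

**Theorem 1** (*Tiling theorem*). *For every $B\subseteq\mathcal Z$ the following are equivalent.*

*(a) $B$ has a tiling.*

*(b) $\mathcal C_{\rm back}(B)$ has a certified Back Door partition.*

*(c) $\mathcal C_{\rm back}(B)$ has a Back Door partition.*

*(d) $\mathcal C_{\rm front}(B)$ has a certified Front Door partition.*

*(e) $\mathcal C_{\rm front}(B)$ has a Front Door partition.*

*Moreover, each partition in (c) or (e) yields a tiling in which the direction of the tile through $z\in B$ is a function of the cell containing the record $(X,Z,L,Y)=(x^\circ,z,0,0)$. Here $x^\circ=0$ for (c) and $x^\circ=1$ for (e).*

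By Lemma 2, the tiles of a tiling, together with the non-empty sets among $E_0,E_1$, form a certified partition in each problem. The converse is proved in Appendix A. It must allow for cells that depend on $X$ and $Y$, and for cancellation between the biases of different cells.

**Example 1** (*Three tests*). Let $Z_1,Z_2,Z_3$ be single bits, recording three diagnostic tests. Let $B=\{0,1\}^3\setminus\{000,111\}$ be the event that the tests disagree. It is tiled by

$$\{Z_1=0,Z_2=1\},\qquad\{Z_2=0,Z_3=1\},\qquad\{Z_3=0,Z_1=1\}.$$

Adding $E_0$ and $E_1$ gives a certified partition with five cells, for either door. Each test is ignored in one of the tiles. So these cells are not the leaves of any decision tree, since the first test queried would split a tile. If instead $B=\{000,111\}$, then $B$ contains no line and there is no partition.

## 4. Limits on the search for partitions

### 4.1. From colourings to tilings

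We now take $d=5$ and $\mathcal Z=I\times J\times\{0,1\}^3$, where $I$ and $J$ are the sets of all bit strings of two given lengths. The *fibre* over $(i,j)$ is the corresponding copy of the cube $\{0,1\}^3$. Lines in directions 3, 4 and 5 are edges of these cubes. Lines in directions 1 and 2 will be called *long*.

Let $e_1,e_2,e_3$ be the unit vectors of the cube and let $\bar e_a$ be the complement of $e_a$. Note that $e_a$ and $\bar e_b$ are adjacent exactly when $a\ne b$.

Let $G$ be a bipartite graph with sides $I^\circ\subsetneq I$ and $J^\circ\subsetneq J$, and with no isolated vertices. Give each vertex $v$ a non-empty list $\ell(v)\subseteq\{1,2,3\}$. The unused strings have empty lists and no neighbours. A *colouring* picks an entry from the list of each vertex, and is *proper* if neighbours receive different colours.

Define $B(G)$ by giving it the following points in the fibre over $(i,j)$:

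* $e_a$ for each $a\in\ell(i)$, and $\bar e_b$ for each $b\in\ell(j)$;
* $000$, if $i\in I^\circ$ and $ij$ is not an edge of $G$;
* $111$, if $j\in J^\circ$ and $ij$ is not an edge of $G$.

**Lemma 3.**

*(i) $B(G)$ has a tiling if and only if $G$ has a proper colouring. Each tiling determines a proper colouring $c$ such that, for $i\in I^\circ$ and $a\in\ell(i)$, the tile through $(i,j,e_a)$ has direction 2 exactly when $a\neq c(i)$.*

*(ii) If there is a tiling, the certified partitions of Theorem 1 can be chosen with at most thirteen cells.*

*(iii) Suppose that in some colouring every monochromatic edge joins a list of size three to a list of size at least two. Then the effect is identifiable in $\mathcal C_{\rm back}(B(G))$ and in $\mathcal C_{\rm front}(B(G))$.*

**Proof.** (i) A line in direction 2 passes through a fibre with $j$ unused. If it lies in $B(G)$, it therefore has $i\in I^\circ$, and its cube coordinate is $000$ or some $e_a$ with $a\in\ell(i)$. The value $000$ is impossible, because $i$ has a neighbour. With the symmetric argument, the long lines in $B(G)$ are exactly

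$$\{i\}\times J\times\{e_a\}\quad(a\in\ell(i)),\qquad I\times\{j\}\times\{\bar e_b\}\quad(b\in\ell(j)).$$

Take a tiling, and a fibre with $i\in I^\circ$ and $j$ unused. The point $000$ must be paired with one $e_a$, and we put $c(i)=a$. The other points of $B(G)$ in this fibre are pairwise non-adjacent, so their long lines are tiles. Define $c(j)$ symmetrically. Over an edge $ij$ the long tiles leave exactly $e_{c(i)}$ and $\bar e_{c(j)}$. These two points must form a tile, so $c(i)\ne c(j)$.

Conversely, take a colouring $c$, and for each vertex use the long lines of its unchosen colours. Over each non-edge, pair $e_{c(i)}$ with $000$ if $i\in I^\circ$, and $\bar e_{c(j)}$ with $111$ if $j\in J^\circ$. Over each properly coloured edge, pair $e_{c(i)}$ with $\bar e_{c(j)}$. If $c$ is proper, this is a tiling.

(ii) Merge all tiles of direction 1. For each $k\ge2$, merge the tiles of direction $k$ that agree in all coordinates after the $k$th. The resulting sets have the form in Lemma 1(i), and there are at most $1+3+4+2+1=11$ of them. Add $E_0$ and $E_1$, and apply Lemma 2.

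(iii) Apply the construction in (i) to the given colouring. It leaves uncovered only $e_a$ and $\bar e_a$, over each edge $ij$ whose ends share a colour $a$. By assumption there are $b\in\ell(j)$ and $b'\in\ell(i)$ with $\{a,b,b'\}=\{1,2,3\}$. Then $e_a,\bar e_b,e_{b'},\bar e_a$ is a path of three cube edges inside $B(G)$. Adding the indicators of its outer edges and subtracting that of its middle edge gives the indicator of $\{e_a,\bar e_a\}$.

So the indicator of $B(G)$ is an integer combination of indicators of balanced sets. After adding $E_0$ and $E_1$, so is the constant 1. The map $K\mapsto\pi(\Lambda_y\cap K\parallel\Lambda_x)$ is additive, and by Lemma 2 its value on a balanced set is determined by the distribution of records. $\square$

List colouring of bipartite graphs with three colours is known to be NP-complete [11]. We write out a reduction because we need its local form.

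By a *formula* we mean a conjunction of clauses of three literals each, in which every variable occurs, and in which some variables may have prescribed values. For a formula $F$, build a graph $G(F)$ as follows.

* Each variable is a vertex with list $\{1,2\}$, where 1 means true. A prescribed variable has the appropriate singleton list.
* Each clause is a vertex with list $\{1,2,3\}$.
* Suppose that the $k$th literal of a clause $\gamma$ is falsified when the variable $v$ has colour $a$. Let $b$ be the least element of $\{1,2\}\setminus\{k\}$. Add a path $v,p,q,r,\gamma$, whose new vertices $p,q,r$ have lists $\{a,3\}$, $\{3,b\}$, $\{b,k\}$.

The variables, the clauses and the vertices $q$ form the side $I^\circ$.

**Lemma 4.** *An assignment respecting the prescribed values extends to a proper colouring of $G(F)$ if and only if it satisfies $F$. Also, $G(F)$ always satisfies the hypothesis of Lemma 3(iii).*

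**Proof.** If $v$ has colour $a$, then $(p,q,r)$ must be coloured $(3,b,k)$, and $\gamma$ cannot have colour $k$. So in a proper colouring, the colour of each clause points to a true literal. Conversely, colour each clause by the index of a true literal. Use $(a,3,b)$ on that literal's path and $(3,b,k)$ on the other paths. This is proper.

For the last claim, use $(3,b,k)$ on every path and any listed colours elsewhere. Only edges $r\gamma$ can then be monochromatic. $\square$

### 4.2. The cost of the search

A CEG for $B$ need not list the points of $B$. It only has to recognise them as the bits of $Z$ go by. This allows a small CEG to hold an exponentially large formula.

**Lemma 5.** *Fix a nondeterministic Turing machine $M$ with running time $2^{O(m)}$ on inputs $\sigma\in\{0,1\}^m$. For each $\sigma$ there is a formula $F_\sigma$, satisfiable exactly when $M$ accepts $\sigma$, such that the two problems built from $B(G(F_\sigma))$ have $O(m)$ variables and width bounded in terms of $M$ alone. These problems can be computed from $\sigma$ in polynomial time.*

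The proof, in Appendix A, uses the Cook–Levin tableau (see [12]). The idea that ordered decision diagrams can describe computations with exponential compression is due to Feigenbaum, Kannan, Vardi and Viswanathan [5]; see also Veith [21].

**Theorem 2** (*Cost of the search*). *The following hold for each of the two doors.*

*(i) There is a constant $\omega$ such that, among binary problems of width at most $\omega$ with six hidden variables and an identifiable effect, it is NEXP-hard to distinguish these two cases:*

* *Yes: there is a certified partition with at most thirteen cells.*
* *No: there is no partition, certified or otherwise.*

*(ii) There is an $\varepsilon>0$ such that no nondeterministic algorithm running in time $O(2^{\varepsilon N})$ accepts all the Yes instances and none of the No instances.*

*(iii) For general causal problems, the existence of a partition and the existence of a certified partition are both NEXP-complete.*

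*(iv) If the whole coloured event tree is given as the input, distinguishing Yes from No is NP-hard, and the existence of a certified partition is NP-complete.*

**Proof.** By Theorem 1 and Lemmas 3 and 4, the problem built from a formula $F$ is a Yes instance if $F$ is satisfiable and a No instance otherwise. Its effect is identifiable in both cases, and its hidden variables are $U,H_1,\dots,H_5$.

By padding, some NEXP-complete language has nondeterministic time complexity $2^{O(m)}$. Applying Lemma 5 to it proves (i).

The nondeterministic time hierarchy theorem [14] gives a language in $\mathrm{NTIME}(2^{2m})\setminus\mathrm{NTIME}(2^m)$. Take $\omega$ large enough for its machine too. Lemma 5 reduces this language to instances with $N\le\kappa m$ for a constant $\kappa$. An algorithm as in (ii) with $\varepsilon=1/(2\kappa)$ would put the language in $\mathrm{NTIME}(2^m)$, a contradiction.

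For a formula given explicitly, name the vertices of $G(F)$ by strings of logarithmic length. The whole event tree then has polynomial size, which gives the hardness in (iv). The upper bounds in (iii) and (iv) are proved in Appendix A. $\square$

**Corollary 1.** *For either door, consider a condition on causal problems that guarantees the existence of a partition, and that can be checked in polynomial time, possibly with the help of a certificate of polynomial length. Then it fails on infinitely many binary problems to which Thwaites's theorem applies with at most thirteen observable cells.*

Indeed, finitely many exceptions could be stored in a table, contradicting Theorem 2(ii).

### 4.3. The size of a partition

In Sections 3.3 and 3.4 of [18], cells are unions of events $\Lambda(w)$, taken over a set of positions that every path meets once. One might try to reach further partitions by first splitting some positions into copies. We show that exponentially many copies can be needed, even if the variables may also be reordered.

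A *classifier* for a partition of a binary problem is a rooted acyclic graph whose inner nodes query variables and whose sinks are labelled by cells. No path queries a variable twice, and every atom is led to its own cell. The order of the queries may differ between paths, and hidden variables may be queried. A split CEG that displays the cells as above becomes a classifier when it is cut off at the chosen positions.

**Theorem 3** (*Size of a partition*). *For each door there are binary problems of bounded width and arbitrarily large size $N$ that have a certified partition with at most thirteen cells, but in which every classifier of every partition for that door has $2^{\Omega(N)}$ nodes.*

The proof is in Appendix A. The whole event tree is a classifier with $2^{O(N)}$ nodes, so the bound is best possible up to the constant in the exponent.

### 4.4. Comparison with identifiability

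**Proposition 1.** *Whether the effect in a causal problem is identifiable can be decided in polynomial space.*

The proof, in Appendix A, combines the product construction for distances between probabilistic automata [4] with Canny's theorem [2]. By Theorem 2, there is therefore no polynomial-time reduction from the existence of a door partition to identifiability, unless PSPACE = NEXP.

## 5. Discussion

A blocking set in a BN makes one decision about each variable. A partition into events can make a different decision for each record, provided that the resulting cells are disjoint and exhaustive. Theorem 1 shows that this proviso contains a tiling problem, and Lemma 5 shows that a narrow CEG can pose an exponentially large one. The difficulty is already present for $Do\,X=1$, with two manipulated positions and no structural zeros.

The search proposed in [18] must therefore be incomplete or take exponential time in the worst case. Since our No instances have no valid partition at all, this also applies to any more permissive sufficient conditions for (2.1) or (2.2).

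These are worst-case results. They leave room for efficient searches over restricted kinds of cell, and for heuristics in applications such as reliability [25]. They also do not rule out the necessary and sufficient conditions for identifiability sought in [18], of the kind known for BNs [8,10]. Proposition 1 suggests that such conditions are better sought directly than through partitions.

We have not tried to minimise the constants. It would be interesting to know the fewest cells and hidden variables, and the smallest width, for which Theorem 2(i) holds.

## Appendix A

Throughout, an identity that holds for all positive parameters is an identity of rational functions. We may therefore set edge probabilities to 0 or 1 whenever no denominator vanishes.

**Proof of Lemma 1.** (i) Given all the $H_j$, the blocks of $Z$ are independent. So the probability of $K$ is a function of $(H_0,\dots,H_{k-1})$ times a function of $(H_k,\dots,H_d)$. Averaging over the independent variables $H_1,\dots,H_{d-1}$ shows that $m_{gh}$ is a function of $g$ times a function of $h$.

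(ii) We use the commutator test for factors of multilinear polynomials, due to Shpilka and Volkovich [15], and include the argument.

Treat $H_0$ as one more independent bit, and write $\eta_k$ for the probability that $H_k=1$. The probability $\Phi$ that $Z\in K$ is a non-zero polynomial in $\eta_0,\dots,\eta_d$ and the parameters of $Z$, of degree at most one in each. Its irreducible factors therefore involve disjoint sets of variables. For $a\neq b$ put

$$\Delta_{ab}(\Phi)=\Phi\,\partial_a\partial_b\Phi-\partial_a\Phi\,\partial_b\Phi,\qquad\partial_a=\partial/\partial\eta_a.$$

Expanding in $\eta_a$ and $\eta_b$ shows that this is the determinant of the $2\times2$ matrix of probabilities of $K$ given $(H_a,H_b)$.

We claim that $\Delta_{ab}(\Phi)\ne0$ exactly when $\eta_a$ and $\eta_b$ occur in the same irreducible factor. If they do not, the matrix has rank one. If both occur in an irreducible factor $Q$, then $\Delta_{ab}(\Phi)=(\Phi/Q)^2\Delta_{ab}(Q)$. Were this zero, the prime $Q$ would divide $\partial_aQ$ or $\partial_bQ$. That is impossible, since each is non-zero and lacks a variable of $Q$.

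Suppose that $K$ is not a union of lines in direction $k$. Then some $z\in K$ leaves $K$ when a single bit of block $k$ is flipped. Make every other bit of $Z$ take its value in $z$ with probability 1. The matrix for $(H_{k-1},H_k)$ now consists of the four free probabilities of the remaining bit. Hence $\Delta_{k-1,k}(\Phi)\ne0$.

If this happens for every $k$, then $\eta_0,\dots,\eta_d$ all occur in one irreducible factor. So $\Delta_{0d}(\Phi)\ne0$, contrary to (3.1). $\square$

**Proof of Theorem 1.** We have seen that (a) implies (b) and (d), and these imply (c) and (e) respectively. Now take a partition as in (c) or (e). For a cell $C$, let $C^x$ be the set of values $(z,l,y)$ for which the record $(x,z,l,y)$ lies in $C$.

*Step 1: both doors give the same identity.* Subtract $\pi(X=1,Y=1)$ from both sides of the formula and divide by $\pi(X=0)$. In $\mathcal C_{\rm back}(B)$, formula (2.1) becomes

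$$\sum_C\pi(C\mid X=0)\,\pi(Y=1\mid X=1,C)=\sum_u\pi(U=u\mid X=0)\,P^u_{\theta_1}(Y=1).$$

In $\mathcal C_{\rm front}(B)$, formula (2.2) becomes

$$\sum_C\pi(C\mid X=1)\,\pi(Y=1\mid X=0,C)=\sum_u\pi(U=u\mid X=0)\,P^1_{\theta_u}(Y=1).$$

Put $K_C=C^{x^\circ}$ and $T_C=C^{1-x^\circ}$, and discard the cells with $K_C$ empty. The remaining $K_C$ partition the values of $(Z,L,Y)$, and the corresponding $T_C$ are non-empty by Definition 3.

The law of $(U,X)$ can be any positive law. Let it tend to the law under which $X$ is a fair bit and $U=1-X$. Writing $\varphi=\theta_0$ and $\psi=\theta_1$, we obtain in both cases

$$\sum_CP^1_\varphi(K_C)\,P^0_\psi(Y=1\mid T_C)=P^1_\psi(Y=1).\tag{A.1}$$

*Step 2: the sets $T_C$ do not depend on $Y$.* Set every $\psi_s$ equal to $t$. Let $a_C$ and $b_C$ be the $P^0$-probabilities of the sections of $T_C$ at $Y=1$ and $Y=0$. The weights $p_C=P^1_\varphi(K_C)$ are positive and sum to 1, and (A.1) reads

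$$\sum_Cp_C\,\frac{ta_C}{ta_C+(1-t)b_C}=t\qquad(0<t<1).$$

The limits at $t=0$ and $t=1$ show that every $b_C$ and every $a_C$ is positive. Differentiating at these two points gives

$$\sum_Cp_C\frac{a_C}{b_C}=1=\sum_Cp_C\frac{b_C}{a_C}.$$

Since $a/b+b/a\ge2$, with equality only when $a=b$, we have $a_C=b_C$ for every parameter. The pair $(Z,L)$ can be concentrated on any given value, so the two sections are the same set.

From now on regard $T_C$ as a set of values of $(Z,L)$. Put $\varphi=0$, replace each $K_C$ by its section at $Y=0$, and again discard the cells with $K_C$ empty. The $K_C$ now partition the values of $(Z,L)$. Both sides of (A.1) are linear in $\psi$, so

$$\sum_CP^1(K_C)\,P^0(S=s\mid T_C)=P^1(S=s),\qquad s=0,1,2,3.\tag{A.2}$$

*Step 3: no $K_C$ or $T_C$ crosses the boundary of $B$.* Take $s=2+l$, so that $\{S=s\}=E_l$. In the stage of $L$ for $H_0=1$ and $Z\notin B$, give the value $l$ probability 0. This does not change $P^0$. Under $P^1$ it makes $E_l$ null and leaves every other value of $(Z,L)$ with positive probability. All terms of (A.2) are non-negative, so

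$$T_C\cap E_l\ne\emptyset\ \Longrightarrow\ K_C\subseteq E_l.\tag{A.3}$$

Return to positive parameters. By (A.2) and (A.3),

$$P^1(E_l)=\sum_{C:\,K_C\subseteq E_l}P^1(K_C)\,P^0(E_l\mid T_C)\le\sum_{C:\,K_C\subseteq E_l}P^1(K_C).$$

So the sets $K_C$ contained in $E_l$ cover $E_l$, and their $T_C$ also lie in $E_l$. Call a cell *inner* if $K_C$ lies in neither $E_0$ nor $E_1$. The sets $K_C$ of the inner cells partition $B\times\{0,1\}$. By (A.3), their $T_C$ lie in $B\times\{0,1\}$.

*Step 4: separating the terms.* Take $s=1$ in (A.2). Only inner cells contribute, and on these $S=H_d$. Let $\eta$ be the probability that $H_d=1$, and let $\mathbb F$ be the field of rational functions in the other parameters. For an inner cell put

$$\rho_C=\frac{P^0(T_C\mid H_d=1)}{P^0(T_C\mid H_d=0)}\in\mathbb F,\qquad\text{so that}\qquad P^0(S=1\mid T_C)=\frac{\eta\rho_C}{\eta\rho_C+1-\eta}.$$

For each $\rho\in\mathbb F$ that occurs, let $K_\rho$ be the union of the $K_C$ with $\rho_C=\rho$. Put $m^\rho_{gh}=P^g(K_\rho\mid H_d=h)\in\mathbb F$. Then

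$$P^1(K_\rho)=\eta m^\rho_{11}+(1-\eta)m^\rho_{10},\qquad P^1(S=1)=\eta\sum_\rho m^\rho_{11}.$$

Substituting in (A.2) and dividing by $\eta(1-\eta)$ gives

$$\sum_\rho\frac{\rho\,m^\rho_{10}-m^\rho_{11}}{1+\eta(\rho-1)}=0.$$

The functions $1/(1+\eta(\rho-1))$ are linearly independent over $\mathbb F$, since at most one is constant and the others have distinct poles in $\eta$. Hence $m^\rho_{11}=\rho\,m^\rho_{10}$ for every $\rho$.

In this identity, replace each parameter of a stage with $H_0=1$ by its counterpart with $H_0=0$. This turns $P^1$ into $P^0$. It leaves $\rho$ unchanged, because $\rho$ was defined from $P^0$. So also $m^\rho_{01}=\rho\,m^\rho_{00}$, and therefore

$$m^\rho_{00}m^\rho_{11}=m^\rho_{01}m^\rho_{10}.$$

*Step 5: the tiling.* In this polynomial identity, give $L=0$ probability 1 in the stage for $Z\in B$. We obtain (3.1) for the set $K'_\rho=\{z:(z,0)\in K_\rho\}$. The non-empty sets $K'_\rho$ partition $B$. By Lemma 1(ii), each is a union of lines of a single direction $k(\rho)$. Distinct parallel lines are disjoint, so these lines tile $B$. The tile through $z$ has direction $k(\rho_C)$, where $C$ is the cell of the record $(x^\circ,z,0,0)$. $\square$

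**Proof of Lemma 5.** Assume $m\ge1$. Replace $M$ by a one-tape machine that takes its input in scattered form. Cell 0 holds a start marker, cell $2^k$ holds $\sigma_k$ for $1\le k\le m$, cell $2^{m+1}$ holds an end marker, and the other cells are blank. The machine starts on cell 0, gathers the input and simulates $M$. It never moves left of cell 0, and it idles after halting. For some $n=O(m)$ with $n>m+1$, every computation halts in fewer than $2^n-1$ steps.

Index the tableau by sites $(s,t)\in(\mathbb Z/2^n\mathbb Z)^2$, where $s$ is the tape cell and $t$ is the time. Each site has a copy of one fixed finite set of Boolean variables. These record the tape symbol, with one variable per symbol, and the state and chosen move if the head is present. There is also a flag marking the last row, and there are auxiliary variables.

One fixed set of three-literal clauses, translated to every site, expresses the following.

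* The contents of the site are well formed, and any chosen move is legal.
* If the flag is off, the symbol and head state at $(s,t+1)$ follow from the contents of $(s-1,t)$, $(s,t)$ and $(s+1,t)$.
* If the flag is on, a head at the site is in an accepting state.

Add tautological clauses if some variable does not occur. Prescribe all the flags, and the symbols and head states in row 0. The resulting formula $F_\sigma$ is satisfiable exactly when $M$ accepts $\sigma$.

Assign the three paths of each clause to the site of that clause. Each vertex of $G(F_\sigma)$ then has a name $(\tau,s,t)$, where $\tau$ lies in a fixed finite set. Encode $\tau$ in a fixed number of bits, leaving an unused code on each side. Whether $(\tau,s,t)\in I$ and $(\tau',s',t')\in J$ are adjacent depends only on $\tau$, on $\tau'$, and on which of $-1,0,1$, if any, equals each of $s'-s$ and $t'-t$. Only variable vertices, which lie in $I^\circ$, have lists that depend on the site.

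Read the bits of $Z$ in the following order: the three cube bits; $\tau$ and $\tau'$; the bits of $s$ and $s'$ interleaved, least significant first; and the bits of $t$ and $t'$ in the same way. A bounded amount of memory suffices for each of the tasks below.

* Compare $s'-s$ and $t'-t$ with $-1$, $0$ and $1$, using carry bits.
* Test whether $s=0$, whether $t=0$, and whether $t=2^n-1$.
* Find the initial symbol in cell $s$. For this, remember whether none, one or several of the bits of $s$ read so far equal 1. When the first 1 appears, in place $k$, store the initial symbol of cell $2^k$.

The input $\sigma$ enters only through the transitions used in the last task. These data determine membership of $B(G(F_\sigma))$.

Finally, add $U,X,H_1,\dots,H_5$ and $L$ to the memory. This gives a layered graph with $O(m)$ levels and bounded width, in which each vertex determines its stage and its successors. It can be built in polynomial time. Deleting unreachable vertices and merging those with identical coloured futures gives the CEG. $\square$

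**The upper bounds in Theorem 2.** A CEG of size $N$ has at most $2^N$ paths. List them with their records, guess a partition of the records, and check the non-emptiness requirements of Definition 3.

After denominators are cleared, (2.1), (2.2) and the conditions of Definition 4 become polynomial identities. They have at most $N$ free parameters and degree at most $D=2^{O(N)}$. Such an identity holds if and only if it holds on a grid with $D+1$ values for each free parameter. Choose rational values of $O(N)$ bits in $(0,1/N)$, so that every grid point is a positive parameter. Exact evaluation on the grid takes time $2^{O(N^2)}$. This proves membership of NEXP.

If the event tree is the input, the partition can be guessed in polynomial time. By the theorems of [18], it is enough to check non-emptiness and the polynomially many conditions of Definition 4. Each has the form $Q=0$, where $Q$ is a signed sum of polynomially many products of two path probabilities. The identity holds exactly when the integral of $Q^2$ over the product of the stage simplices is zero. Expand $Q^2$ and use Dirichlet's formula

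$$\int\prod_{j=1}^r p_j^{a_j}\,dp_1\cdots dp_{r-1}=\frac{\prod_ja_j!}{(r-1+\sum_ja_j)!}.$$

This evaluates the integral exactly in polynomial time, and proves membership of NP. $\square$

**Proof of Theorem 3.** Let $m=\binom v2$, and read $s\in\{0,1\}^m$ as a graph on $v$ vertices. Let $f(s)$ be the parity of its number of triangles. Babai, Hajnal, Szemerédi and Turán [1] proved that every read-once branching program for $f$ has $2^{\Omega(m)}$ nodes.

In the proof of Lemma 5, take a deterministic one-tape machine which, on input $1^m$, accepts with $f(s)$ written in cell $2^m+s$ for every $0\le s<2^m$. It runs in time $2^{O(m)}$. The resulting problems have bounded width and size $N=\Theta(m)$. The formula is satisfiable, so they have certified partitions with at most thirteen cells.

Let $i(s)\in I^\circ$ be the variable asserting that cell $2^m+s$ holds the symbol 1 in the last row. It has list $\{1,2\}$, and it takes the value $f(s)$ in every satisfying assignment. Fix any $j\in J$ and put $z(s)=(i(s),j,e_1)$. The bits of $z(s)$ are constants together with the $m$ bits of $s$, each occurring once.

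Take any partition for the door in question, and the tiling that Theorem 1 obtains from it. By Lemmas 3(i) and 4, the tile through $z(s)$ has direction 2 exactly when $f(s)=0$. So $f(s)$ is a function of the cell of the record $(x^\circ,z(s),0,0)$.

In a classifier for this partition, fix the hidden variables arbitrarily, fix all other variables except the bits of $s$ as in this record, and relabel the sinks. The result is a read-once branching program for $f$ that is no larger than the classifier. $\square$

**Proof of Proposition 1.** For a given parameter, let $M_a$ be the matrix, indexed by vertices, whose entries are the total probabilities of the edges carrying the symbol $a$. Let $M_\varnothing$ be the corresponding matrix for blank edges, and put $R=\sum_{k=0}^NM_\varnothing^k$. If $\alpha$ and $\beta$ are the indicator vectors of the root and the sink, a record has probability

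$$p(a_1\dots a_k)=\alpha^{\mathsf T}R\,M_{a_1}R\cdots M_{a_k}R\,\beta.$$

Use primes for a second parameter. Summing over all records $o$ gives

$$\sum_op(o)p'(o)=\sum_{k=0}^N(\alpha^{\mathsf T}R\otimes\alpha^{\mathsf T}R')\Big(\sum_aM_aR\otimes M'_aR'\Big)^k(\beta\otimes\beta).$$

So $\sum_o(p(o)-p'(o))^2$ is computed by an arithmetic circuit of polynomial size. The effect also has such a circuit, obtained by a pass through the manipulated CEG.

The effect fails to be identifiable exactly when there are two positive parameters for which this sum of squares is zero and the effects differ. With one extra variable for each gate, this is an existential sentence over the reals of polynomial length. The truth of such sentences is decidable in polynomial space [2], and PSPACE is closed under complement (see [9]). $\square$

## References

[1] L. Babai, P. Hajnal, E. Szemerédi, G. Turán, A lower bound for read-once-only branching programs, Journal of Computer and System Sciences 35 (1987) 153–162.

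[2] J. Canny, Some algebraic and geometric computations in PSPACE, in: Proceedings of the 20th ACM Symposium on Theory of Computing, 1988, pp. 460–467.

[3] Y. Chen, A. Darwiche, On the granularity of causal effect identifiability, arXiv:2510.16703.

[4] C. Cortes, M. Mohri, A. Rastogi, $L_p$ distance and equivalence of probabilistic automata, International Journal of Foundations of Computer Science 18 (2007) 761–779.

[5] J. Feigenbaum, S. Kannan, M.Y. Vardi, M. Viswanathan, Complexity of problems on graphs represented as OBDDs, in: Proceedings of the 15th Symposium on Theoretical Aspects of Computer Science, 1998.

[6] F. Freni, L. Henckel, S. Weichwald, Necessary and sufficient graphical conditions for front-door identification of interventional distributions, arXiv:2612.17270.

[7] S. Greenland, Quantifying biases in causal models: Classical confounding vs collider-stratification bias, Epidemiology 14 (2003) 300–306.

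[8] Y. Huang, M. Valtorta, Identifiability in causal Bayesian networks: A sound and complete algorithm, in: Proceedings of the 21st National Conference on Artificial Intelligence, 2006, pp. 1149–1154.

[9] S. Arora, B. Barak, Computational Complexity: A Modern Approach, Cambridge University Press, 2009.

[10] I. Shpitser, J. Pearl, Identification of joint interventional distributions in recursive semi-Markovian causal models, in: Proceedings of the 21st National Conference on Artificial Intelligence, 2006, pp. 1219–1226.

[11] J. Kratochvíl, Precoloring extension with fixed color bound, Acta Mathematica Universitatis Comenianae 62 (1993) 139–153.

[12] C.H. Papadimitriou, Computational Complexity, Addison-Wesley, 1994.

[13] J. Pearl, Causal diagrams for empirical research, Biometrika 82 (1995) 669–710.

[14] J.I. Seiferas, M.J. Fischer, A.R. Meyer, Separating nondeterministic time complexity classes, Journal of the ACM 25 (1978) 146–167.

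[15] A. Shpilka, I. Volkovich, On the relation between polynomial identity testing and finding variable disjoint factors, in: Proceedings of the 37th International Colloquium on Automata, Languages and Programming, 2010.

[16] I. Shpitser, T. VanderWeele, J.M. Robins, On the validity of covariate adjustment for estimating causal effects, in: Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence, 2010.

[17] J.Q. Smith, P.E. Anderson, Conditional independence and Chain Event Graphs, Artificial Intelligence 172 (2008) 42–68.

[18] P. Thwaites, Causal identifiability via Chain Event Graphs, Artificial Intelligence 195 (2013) 291–315.

[19] P.A. Thwaites, J.Q. Smith, E.M. Riccomagno, Causal analysis with Chain Event Graphs, Artificial Intelligence 174 (2010) 889–909.

[20] S. Tikka, A. Hyttinen, J. Karvanen, Identifying causal effects via context-specific independence relations, in: Advances in Neural Information Processing Systems 32, 2019.

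[21] H. Veith, How to encode a logical structure by an OBDD, in: Proceedings of the 13th IEEE Conference on Computational Complexity, 1998.

[22] M. Wienöbst, B. van der Zander, M. Liśkiewicz, Linear-time algorithms for front-door adjustment in causal graphs, in: Proceedings of the 38th AAAI Conference on Artificial Intelligence, 2024.

[23] B. van der Zander, M. Liśkiewicz, J. Textor, Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework, Artificial Intelligence 270 (2019) 1–40.

[24] B. van der Zander, E. Mohammadi, M. Liśkiewicz, Minimal front-door adjustment sets: Fast algorithms for a generalized complete criterion, arXiv:2612.29405.

[25] X. Yu, Causal Analysis on Chain Event Graphs for Reliability Engineering, PhD thesis, University of Warwick, 2021.
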